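\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\eps}{\epsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{{\bf A General-Purpose Decoder for\\ Manifold-Based Compressive Sensing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal near a $K$-dimensional manifold is stably determined by roughly $K$ random linear measurements. Computing the signal is another matter: the recovery guarantees refer to a nonconvex search, and projection algorithms need nearest neighbors on the manifold that are almost exact. We show that compressive recovery is no harder than {\em approximate} weighted fitting in the native signal space. We construct one random measurement operator, made of Gaussian blocks with column gains at all scales, and one decoder. Suppose a model, smooth or not, has a weighted least-squares solver that is accurate within any constant factor $\alpha$. From $K$ times a polylogarithmic number of noisy measurements, and with logarithmically many solver calls, the decoder is instance-optimal in probability with a constant arbitrarily close to $\alpha$. For decoders that treat the solver as a black box, we prove that this constant is optimal and that both the weights and the multiscale gains are necessary. In particular, random orthoprojectors need almost as many measurements as there are pixels. As applications, we obtain polynomial-time recovery for non-differentiable manifolds of edge images and for sparse rank-one matrices and tensors.
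\end{abstract}

\noindent {\bf Keywords.} Manifolds, Compressive Sensing, instance optimality, approximation algorithms, multiscale measurements, precision sampling.

\section{Introduction}

\subsection{Manifold models and compressive measurements}

Many families of signals in $\real^N$ are governed by only $K\ll N$ parameters and so lie along a $K$-dimensional manifold $\mf$. Compressive Sensing (CS) seeks to acquire such a signal $x$ through a short vector $y=\Phi x+\eta$, where $\Phi$ is an $M\times N$ matrix and $\eta$ is noise. Ideally $\Phi$ is {\em universal}, meaning that it is drawn without knowledge of $\mf$.

Write $\norm{\cdot}$ for the $\ell_2$ norm and $x^\ast$ for a nearest neighbor of $x$ on $\mf$. Building on the stable embedding theorem of~\cite{BW}, Wakin~\cite{Wakin} considered a smooth manifold with condition number $1/\tau$ and a random orthoprojector with about $K/\eps^2$ rows, up to logarithmic factors. He proved that, with high probability, the estimate
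\begin{equation}
\widehat{x}=\arg\min_{x'\in\mf}\norm{y-\Phi x'} \label{eq:search}
\end{equation}
obeys the instance-optimal bound
\begin{equation}
\norm{x-\widehat{x}}\le(1+0.25\eps)\norm{x-x^\ast}+(2+0.32\eps)\norm{\eta}+\frac{\eps^2\tau}{936N}. \label{eq:wakin}
\end{equation}
Eftekhari and Wakin~\cite{EW} later removed the dependence of $M$ on $N$, and Bora et al.~\cite{Bora} proved related bounds for generative networks.

\subsection{The computational question}

None of these bounds says how to solve (\ref{eq:search}). In his closing discussion, Wakin doubts that one algorithm can serve all manifolds in the way that $\ell_1$ minimization serves all sparse signals. He suggests that progress may come from methods for the native-space problem of finding $x^\ast$ from $x$, perhaps combined with multiscale measurements. He also asks for a theory covering the non-differentiable manifolds generated by images with moving edges.

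Some reliance on the native-space problem is unavoidable, since it can be hard even when all of $x$ is known. When it is tractable, it is often tractable only approximately. This leads to two questions.
\begin{itemize}
\item[Q1.] {\em Reduction:} If a model can be fitted to full data within a factor $\alpha$, can signals be recovered within the same factor from roughly $K$ universal measurements?
\item[Q2.] {\em Design:} What must the measurement operator look like for this to be possible?
\end{itemize}

\subsection{Recovery through native-space fitting}

We answer Q1 affirmatively for every compact model, provided the fitting routine accepts a weight for each pixel, or for each patch of pixels. The decoder is the same for all models. Its error is at most
\[
(1+2\eps)\max\{\alpha\norm{x-x^\ast},\norm{\eta}\}+2\delta,
\]
where $\delta$ is a chosen precision. For fixed $\alpha$ and $\eps$, the number of measurements is the metric entropy of $\mf$ times three logarithmic factors. No differentiability is assumed.

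Our answer to Q2 is that the operator must be multiscale. A decoder that knows the model only through an approximate solver needs on the order of $N/\log N$ Gaussian or orthoprojector measurements, or else exponentially many solver calls. To succeed with roughly $K$ noisy measurements, an operator needs about $j$ columns of squared norm $N/j$ for every $j$ between $K$ and $N$, up to logarithmic factors. Our construction has this profile.

The scales here are densities of nested random sets of pixels. They differ from the scales of spatial smoothing proposed in~\cite{Wakin,WDCB}.

\subsection{Paper organization}

Section~\ref{sec:prior} reviews projection-based recovery and the ideas we borrow. Section~\ref{sec:setup} describes the solvers, the operator, and the decoder. Section~\ref{sec:bounds} states the recovery bounds, and Section~\ref{sec:apps} applies them to two families of manifolds. Section~\ref{sec:limits} gives the converse results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

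\section{Projection-Based Recovery} \label{sec:prior}

\subsection{Exact projections}

The standard generic algorithm replaces an estimate $z$ by the point of $\mf$ nearest to $z+\Phi^T(y-\Phi z)$. Under a stable embedding it converges linearly for unions of subspaces~\cite{Blumensath}, for manifolds~\cite{SC}, and for compression codes~\cite{Beygi}. These analyses need a projection that is exact or has small additive error. Iwen and Maggioni~\cite{IM} avoid projections by building a piecewise linear approximation to $\mf$, but its size is exponential in $K$.

\subsection{Approximate projections}

A multiplicative error is much more damaging. If $\Phi$ is Gaussian and $\norm{x-z}=r$, then the point to be projected lies at distance about $r\sqrt{N/M}$ from the whole model. The old estimate $z$ is therefore already a nearest neighbor within a factor $1+O(M/N)$, and an approximate projection may simply return it. Accordingly, the guarantee of Golbabaee and Davies~\cite{GD} for general models needs $\alpha^2-1=O(M/N)$.

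Hegde, Indyk, and Schmidt~\cite{HIS} proved that the iteration can fail for constant $\alpha>1$. For structured sparsity models they repair it with a second routine, a {\em head approximation}, which must find a near-maximal correlation with the model in a vector dominated by noise. This task can be much harder than fitting~\cite{FGJR}. Our decoder needs no head approximation.

\subsection{Nonuniform measurements}

Our gains $u^{-1/2}$, with $u$ uniform, come from precision sampling for data streams~\cite{AKO,JST}. Their use to convert an $\ell_2$ norm into a maximum follows~\cite{Andoni}. Refitting a model to a sample of its current mistakes recalls Clarkson's algorithm~\cite{Clarkson}, and our update is a greedy step of the kind studied by Jones~\cite{Jones}. Nonuniform designs are also known to help efficient decoders for particular signal distributions, through power allocation~\cite{JB} and spatial coupling~\cite{Krzakala}. To our knowledge, neither an approximation-preserving reduction for general models nor the converse results below have appeared before.

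\section{Multiscale Measurements of Manifold-Modeled Signals} \label{sec:setup}

\subsection{Models and solvers}

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Let $\mf$ be a nonempty compact subset of the ball of radius $R$ about the origin. Fix $\alpha\ge1$, $0<\eps\le1$, $0<\rho<1$, and $0<\delta\le R$, and set
\[
\gamma=\frac{c_0\eps}{\alpha^2},\qquad u_0=\frac{\eps}{100N},\qquad \delta_0=\gamma u_0\delta,
\]
where $c_0$ is a sufficiently small absolute constant.

Partition the $N$ pixels into {\em patches}, and write $x_i$ for the restriction of $x$ to patch $i$. We allow two cases.
\begin{itemize}
\item Every patch is a single pixel. This choice is available for every model, and we put $Q=1$.
\item The patches are arbitrary, and the decoder has for each a list $\mathcal{C}_i$ of at most $Q$ vectors. We require that $x'_i$ lie within $\delta_0/\sqrt N$ of $\mathcal{C}_i$ for all $x'\in\mf$.
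\end{itemize}
Larger patches ask less of the solver, which will matter for edge images. Put
\[
\Lambda=\log\frac{100\,\alpha NQR}{\eps\delta\rho},
\]
and let $H\ge\Lambda$ be such that $\mf$ has a $\delta_0$-net of at most $e^H$ of its own points. For a $K$-dimensional model, $H$ is typically $K$ times a logarithm.

\begin{definition} \label{def:solver}
For positive weights $q=(q_i)$, let $\norm{g}_q^2=\sum_iq_i\norm{g_i}^2$. An {\em $\alpha$-solver} takes a target $\bar z\in\real^N$ and weights $q$, and returns $x'\in\mf$ with
\[
\norm{\bar z-x'}_q\le\alpha\min_{a\in\mf}\norm{\bar z-a}_q+\delta_0\max_i\sqrt{q_i}.
\]
A {\em max-norm $\alpha$-solver} is defined in the same way, for single pixels, with $\max_i\sqrt{q_i}\,|g_i|$ in place of $\norm{g}_q$.
\end{definition}

The last term allows for finite precision. For a class of models that is closed under rescaling of coordinates, an $\alpha$-solver is just an approximate nearest neighbor algorithm for the class.

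\subsection{The measurement operator}

Draw independent numbers $u_i$, uniform on $(0,1)$, one for each patch. Let $D$ be the diagonal matrix that multiplies patch $i$ by the {\em gain}
\[
D_i=\max(u_i,u_0)^{-1/2}.
\]
The patches with gain at least $2^{j/2}$ form nested random sets of density $2^{-j}$, down to density $u_0$. We have $\E D_i^2=L:=1+\log(1/u_0)\le2\Lambda$.

Let $A,G,B$ be independent $m\times N$ matrices with i.i.d.\ Gaussian entries of mean $0$ and variance $1/m$. The {\em multiscale operator} $\Phi$ is a stack of $T$ independent copies of
\[
\frac{1}{\sqrt{3T}}\begin{bmatrix}A\\ L^{-1/2}GD\\ B\end{bmatrix}.
\]
Thus $M=3Tm$. Since $\E\norm{\Phi g}^2=\norm{g}^2$ for all $g$, the operator uses the same average energy as the orthoprojector in (\ref{eq:wakin}). Apart from its size and the choice of patches, it does not depend on $\mf$.

\subsection{The decoder}

The decoder starts at $z=0$ and runs for $T$ rounds, using one copy in each. Let $v=x-z$ be the current error. Rescaling the relevant part of $y-\Phi z$ gives
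\[
Av+\xi^A,\qquad GDv+\sqrt L\,\xi^G,\qquad Bv+\xi^B,
\]
where $\xi=(\xi^A,\xi^G,\xi^B)$ is $\sqrt{3T}$ times the corresponding part of $\eta$.

For a vector $g$ on patch $i$, define the seminorm
\[
[g]_i=\max_{a\in\mathcal{C}_i,\;a\ne z_i}\frac{|\ip{g}{a-z_i}|}{\norm{a-z_i}},
\]
with an empty maximum read as zero. For single pixels, put $[g]_i=|g|$. A round has five steps.
\begin{enumerate}
\item {\em Threshold.} Set $t=\frac{\eps}{300}\sqrt{\gamma/H}\;\norm{Av+\xi^A}$.
\item {\em Back-project.} Set $\widetilde v=D^{-1}G^T(GDv+\sqrt L\,\xi^G)$.
\item {\em Select.} Let $S=\{i:D_i[\widetilde v_i]_i\ge t\}$. For $i\in S$, set
\[
q_i=\max\{1,\;t^2/[\widetilde v_i]_i^2\},\qquad
\widehat v_i=\arg\min\{\norm{g}:[g-\widetilde v_i]_i\le\gamma t/D_i\}.
\]
For $i\notin S$, set $q_i=\gamma$ and $\widehat v_i=0$.
\item {\em Fit.} Call the solver with target $z+\widehat v$ and weights $q$, obtaining $x'$.
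\item {\em Move.} With $e=(x'-z)/\norm{x'-z}$, replace $z$ by $z+\ip{Be}{Bv+\xi^B}\,e$.
\end{enumerate}
If $t=0$ or $x'=z$, we take $e=0$. The output $\widehat x$ is the final $z$. The minimization in Step~3 is a convex quadratic program, which for single pixels is soft thresholding. Outside the solver, the work is therefore polynomial in $N$, $M$, and $Q$.

The idea is easiest to see for single pixels. Pixel $i$ is selected with probability close to $\min(1,v_i^2/t^2)$, and when it is selected its gain is large enough for $v_i$ to be read accurately. The weight $q_i$ is roughly the reciprocal of this probability. So the solver sees a nearly noiseless importance sample of the current error. Its answer $x'$ may be much farther from $x$ than $z$ is, because it may make new mistakes elsewhere. Nevertheless, $x'-z$ must correlate with $v$, and Step~5 turns this into progress.

\section{Probabilistic Instance-Optimal Bounds} \label{sec:bounds}

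\subsection{Signal recovery}

The following is our main result.

\begin{thm} \label{thm:main}
Suppose $\mf$ has an $\alpha$-solver. Let $\Phi$ be a multiscale operator with
\[
T=\lceil C_1\alpha^2\eps^{-4}\Lambda\rceil,\qquad m=\lceil C_2\alpha^6\eps^{-6}H\Lambda^2\rceil
\]
for suitable absolute constants $C_1,C_2$, so that $M=O(\alpha^8\eps^{-10}H\Lambda^3)$. Let $x\in\real^N$ and $\eta\in\real^M$ be chosen independently of $\Phi$, and let $y=\Phi x+\eta$. The decoder makes at most $T$ solver calls, and with probability at least $1-\rho$,
\begin{equation}
\norm{x-\widehat x}\le(1+2\eps)\max\{\alpha\norm{x-x^\ast},\;\norm{\eta}\}+2\delta. \label{eq:main}
\end{equation}
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:main}.

\medskip

Given the whole signal, the solver guarantees an error of $\alpha\norm{x-x^\ast}$. Theorem~\ref{thm:main} retains this guarantee, up to the factor $1+2\eps$, after compression. The measurement noise is not multiplied by $\alpha$. When $\alpha=1$, the bound has the form of (\ref{eq:wakin}), but the search (\ref{eq:search}) has been replaced by logarithmically many native-space fits.

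There are three differences from (\ref{eq:wakin}) in the other direction. We use more measurements, by powers of $\Lambda$, $\alpha$, and $1/\eps$. The noise may be deterministic or random, but it may not depend on $\Phi$. Finally, $\widehat x$ need not lie on $\mf$.

\subsection{Parameter estimation}

To obtain a point of $\mf$, and hence a parameter, call the solver once more with target $\widehat x$ and unit weights. Denote its answer by $x_{\widehat\theta}$, and denote the right hand side of (\ref{eq:main}) by $\mathcal{E}$. Whenever (\ref{eq:main}) holds, the triangle inequality gives
\begin{equation}
\norm{x_{\widehat\theta}-x^\ast}\le\mathcal{E}':=(1+\alpha)(\mathcal{E}+\norm{x-x^\ast})+\delta. \label{eq:proper}
\end{equation}

\begin{cor} \label{cor:smooth}
Let $\mf$ be a compact $K$-dimensional submanifold without boundary, having volume $V$ and condition number $1/\tau$, and let $\delta\le\tau$. Then Theorem~\ref{thm:main} applies with
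\[
H=\max\{\Lambda,\;\log V+K\log(2\sqrt K/\delta_0)\}.
\]
If $\mathcal{E}'\le\tau/2$, then with probability at least $1-\rho$ the geodesic distance satisfies $d_\mf(x_{\widehat\theta},x^\ast)\le2\mathcal{E}'$.
\end{cor}

\noindent{\bf Proof:} See Appendix~\ref{app:cors}.

\subsection{Max-norm solvers}

For some models it is easier to meet a tolerance at every pixel than to minimize a sum of squares. The same operator serves these models. We omit Steps~1 and~3, and in Step~4 we use the target $z+\widetilde v$ and the weights $q_i=D_i^2$.

\begin{thm} \label{thm:max}
Take $\eps=1$ and single-pixel patches, and suppose $\mf$ has a max-norm $\alpha$-solver. Let $T=\lceil C_3\Lambda\rceil$ and $m=\lceil C_4\alpha^2H\Lambda^2\rceil$ for suitable absolute constants. Let $x$ and $\eta$ be independent of $\Phi$. If $M\le N$, then with probability at least $1-\rho$,
\[
\norm{x-\widehat x}\le\tfrac32\max\{12\alpha\sqrt H\,\norm{x-x^\ast},\;\norm{\eta},\;\delta\}.
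\]
\end{thm}

\noindent{\bf Proof:} See Appendix~\ref{app:max}.

\medskip

Here the distance to the model is amplified by $\sqrt H$, while the measurement noise is amplified only by a constant.

\section{Polynomial-Time Recovery for Two Families} \label{sec:apps}

\subsection{Non-differentiable manifolds of edge images}

Consider $n\times n$ images, with $N=n^2$, that are white below an edge and black above it. In column $i$ the edge has height $h_i(\theta)=\ip{\psi_i}{\theta}$. The vectors $\psi_i\in\real^K$ are arbitrary, and $\theta$ ranges over a polytope on which all heights lie in $[0,n]$. Each pixel records its white fraction, so column $i$ of $x_\theta$ is $\chi(h_i(\theta))$, where
\[
\chi(h)_j=\min\{1,\max\{0,h-j+1\}\},\qquad j=1,\dots,n.
\]
Polynomial, spline, and learned linear shape models are all of this type. The curve $\chi$ has a corner at every pixel boundary, and distance grows like the square root of displacement. This is the sampled form of the non-differentiability described in~\cite{DG,WDCB}.

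\begin{cor} \label{cor:edge}
Let $0<\delta\le1$, and take the columns as patches. For every such manifold there is a decoder that uses $M=O(K\log^4(2N/(\delta\rho)))$ multiscale measurements and runs in time polynomial in the input size and $1/\delta$. For $x$ and $\eta$ independent of $\Phi$, with probability at least $1-\rho$ it returns $\widehat x$ and $\widehat\theta$ such that
\[
\norm{x-\widehat x}\le5\norm{x-x^\ast}+1.1\norm{\eta}+2\delta
\]
and
\[
\sum_i\min\{|\Delta_i|,\Delta_i^2\}\le C\,(\norm{x-x^\ast}+\norm{\eta}+\delta)^2,
\]
where $x^\ast=x_{\theta^\ast}$ and $\Delta_i=h_i(\widehat\theta)-h_i(\theta^\ast)$.
\end{cor}

\noindent{\bf Proof:} See Appendix~\ref{app:cors}.

\medskip

The result needs no initial guess and no smoothness or conditioning of the $\psi_i$. Its running time is polynomial in $K$, whereas a grid search over the parameters is exponential in $K$.

\subsection{Monomial manifolds}

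Let $p\le N$, and let $J_1,\dots,J_N$ be subsets of $\{1,\dots,p\}$. Consider the signals
\[
x_\theta(i)=\prod_{j\in J_i}\theta_j,\qquad\theta\in[-1,1]^p\text{ with at most $K$ nonzero entries}.
\]
These include sparse rank-one matrices. They also include rank-one tensors of order $d$ and side $n$, for which $K=dn$.

\begin{cor} \label{cor:mono}
Let $0<\delta\le1$. For every such model there is a polynomial-time decoder that uses $M=O(K\log^4(2N/(\delta\rho)))$ multiscale measurements, provided $M\le N$. For $x$ and $\eta$ independent of $\Phi$, with probability at least $1-\rho$,
\[
\norm{x-\widehat x}\le C\sqrt{K\log(2N/(\delta\rho))}\;\norm{x-x^\ast}+\tfrac32\norm{\eta}+2\delta.
\]
\end{cor}

\noindent{\bf Proof:} See Appendix~\ref{app:cors}.

\medskip

For comparison, the efficient Gaussian-measurement guarantees of~\cite{FGJR} and~\cite{Mu} need about $K^2$ measurements for sparse rank-one matrices and $n^{\lceil d/2\rceil}$ for tensors. Operators tailored to the matrix structure are known to close the first gap~\cite{BR,FGJR}. Corollary~\ref{cor:mono} closes both gaps with an operator that does not even know how the $N$ entries are arranged.

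\section{Limits of General-Purpose Decoding} \label{sec:limits}

Call a decoder {\em black-box} if it receives $\Phi$ and $y$ and learns about the model only through solver calls. Its other computation is unrestricted. In this section the patches are single pixels, and the models are
\begin{equation}
\mf=\Sigma_K\cup\{x^\circ\},\qquad\norm{x^\circ}\le2, \label{eq:hard}
\end{equation}
where $\Sigma_K$ is the set of $K$-sparse vectors of norm at most $2$. These models have $H=O(K\Lambda)$, so Theorem~\ref{thm:main} handles all of them with $O(K\Lambda^4)$ measurements for fixed $\alpha$ and $\eps$.

\begin{thm} \label{thm:lower}
There is a constant $c>0$ with the following property. Let $1/c\le K\le N$, let $\Phi$ be a random $M\times N$ matrix, and consider a black-box decoder that makes at most $e^{cK}$ calls. Suppose one of the following holds.
\begin{itemize}
\item[(a)] $\Phi$ is a random orthoprojector or an i.i.d.\ Gaussian matrix, $M\le cN/\log N$, and $\eta=0$.
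\item[(b)] $\eta$ is independent white Gaussian noise of variance $\sigma^2>0$. Also, for some integer $n\in[K,N]$, the expected number of columns of $\Phi$ with squared norm above $cn\sigma^2/\log N$ is at most $cKN/n$.
\item[(c)] Every call uses equal weights, $M\le cN$, and $\eta=0$.
\end{itemize}
Then there are a model (\ref{eq:hard}) and a $2$-solver for it such that, for the signal $x=x^\circ$, we have $\norm{x-\widehat x}\ge1/2$ with probability at least $1/2$. Parts (a) and (b) also hold for exact max-norm solvers.
\end{thm}

\begin{thm} \label{thm:sharp}
For all $\alpha>\alpha'>1$ there is $c'>0$ with the following property. Let $1/c'\le K\le N$, let $\Phi$ be any random matrix with $M\le c'N$ rows, and let $\eta=0$. For every black-box decoder making at most $e^{c'K}$ calls, there are a model (\ref{eq:hard}), an $\alpha$-solver, and a signal $x$ such that
\[
\norm{x-\widehat x}\ge\alpha'\norm{x-x^\ast}+c'
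\]
with probability at least $1/2$.
\end{thm}

\noindent{\bf Proofs:} See Appendix~\ref{app:lower}.

\medskip

Part (a) extends the negative result of~\cite{HIS} from one iteration scheme to all black-box decoders. Part (c) shows that no universal operator can dispense with the weights, and Theorem~\ref{thm:sharp} shows that the factor $\alpha$ in (\ref{eq:main}) cannot be lowered.

Part (b) answers Q2. Suppose the average squared column norm is one, $M$ exceeds $K$ by only logarithmic factors, and $\sigma^2$ is a small constant times $1/M$. Put $j=cKN/n$. Successful decoding then requires, at every $j$, about $j$ columns of squared norm at least $N/j$, up to logarithmic factors. Since the total energy is $N$, there cannot be many more or much larger ones.

\section{Conclusions and Future Work} \label{sec:concl}

We have shown that manifold-based CS has a general-purpose decoder, in which all model-specific computation beyond the optional patch lists is confined to approximate fitting in the native space. The reduction preserves the approximation factor and applies to non-differentiable models. It also distinguishes two kinds of universality. Random orthoprojectors preserve the information in every low-dimensional model, but gains at many scales are needed before a generic approximate solver can use that information.

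Several questions remain. We have not optimized the powers of $\Lambda$, $\alpha$, and $1/\eps$, which are too large for practical use as they stand. Reusing measurements between rounds would reduce them, and might also allow noise that depends on $\Phi$. It would be useful, too, to replace the Gaussian blocks by fast transforms.

\appendix

\section{Tools Common to Both Decoders} \label{app:tools}

Let $G$ be a Gaussian block. Fix $g\in\real^N$, $\xi\in\real^m$, a unit vector $e$, and $1\le s\le m$. With probability at least $1-4e^{-s}$,
\begin{equation}
|\ip{e}{G^T(Gg+\xi)-g}|\le C\sqrt{s/m}\,(\norm g+\norm\xi). \label{eq:gauss}
\end{equation}
This follows from Bernstein's inequality for $\ip{Ge}{Gg}$ and the Gaussian tail bound for $\ip{Ge}{\xi}$; see~\cite{Vershynin}. The same two bounds show that $\norm{Gg+\xi}^2$ is within a factor $2$ of $\norm g^2+\norm\xi^2$ with probability at least $1-4e^{-cm}$.

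We also use Maurer's inequality~\cite{Maurer}. For independent nonnegative $X_i$ and $s>0$,
\begin{equation}
\Pr\Big(\sum X_i\le\sum\E X_i-s\Big)\le\exp\Big(-\frac{s^2}{2\sum\E X_i^2}\Big). \label{eq:maurer}
\end{equation}

Condition on $x$ and $\eta$. The noise vectors $\xi_1,\dots,\xi_T$ of the rounds satisfy $\sum_k\norm{\xi_k}^2=3T\norm\eta^2$. Call round $k$ {\em quiet} if $\norm{\xi_k}^2\le6\norm\eta^2$. At least half of the rounds are quiet. When studying one round we condition on all earlier ones, so that $z$, $v$, and $r:=\norm v$ are fixed.

\begin{lemma} \label{lem:probe}
Suppose $m\ge2\Lambda$. In a quiet round with $r\ge\norm\eta$, with probability at least $1-3\eps/100$, every patch satisfies
\[
u_i\ge u_0\qquad\text{and}\qquad[\widetilde v_i-v_i]_i\le\frac{C\Lambda r}{\sqrt{\eps m}}\sqrt{u_i}.
\]
\end{lemma}

\noindent{\bf Proof:} The first assertion fails with probability at most $Nu_0=\eps/100$. By Markov's inequality, $\norm{Dv}^2\le100Lr^2/\eps$ except with probability $\eps/100$. For a unit vector $e$ supported on patch $i$,
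\[
\ip{e}{\widetilde v-v}=D_i^{-1}\ip{e}{G^T(GDv+\sqrt L\,\xi^G)-Dv}.
\]
Given $D$, apply (\ref{eq:gauss}) with $s=2\Lambda$ to the at most $NQ$ directions that define the seminorms. The failure probability is at most $4NQe^{-2\Lambda}\le\eps/100$. \qed

\begin{lemma} \label{lem:loop}
Let $b\ge\max\{\norm{x-x^\ast},\norm\eta,\delta\}$ and $0<p,\beta\le1$. Suppose that in every quiet round with $r>b$, we have $\ip ve^2\ge\beta r^2$ with conditional probability at least $p$. If $T\ge C\Lambda/(p\beta)$ and $m\ge CT\log(8T/\rho)/\eps$, then $\norm{x-\widehat x}\le(1+\eps/2)b$ with probability at least $1-\rho$.
\end{lemma}

\noindent{\bf Proof:} Let $r_k$ be the error after round $k$. Step~5 gives
\[
r_k^2=r_{k-1}^2-\ip ve^2+\zeta_k^2,\qquad\zeta_k=\ip{e}{B^T(Bv+\xi^B)-v}.
\]
The vector $e$ is independent of $B$. By (\ref{eq:gauss}), with probability at least $1-\rho/2$, every round has $\zeta_k^2\le\omega(r_{k-1}^2+\norm{\xi_k}^2)$, where $\omega=\eps/(10T)$.

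Let $I_k$ indicate that $r_{k-1}\le b$ or $\ip ve^2\ge\beta r_{k-1}^2$. The sum of the $I_k$ stochastically dominates a binomial variable of mean at least $pT/2$. Hence it is at least $pT/4$, except with probability $e^{-pT/16}\le\rho/2$.

On both events, $f_k=\max\{r_k^2-b^2,0\}$ satisfies
\[
f_k\le(1-\beta I_k+\omega)f_{k-1}+\omega(b^2+\norm{\xi_k}^2).
\]
Also $f_0\le(R+b)^2\le4R^2b^2/\delta^2$. Therefore
\[
f_T\le e^{\omega T}\big(e^{-\beta pT/4}f_0+4\omega Tb^2\big)\le\eps b^2,
\]
and $r_T\le\sqrt{1+\eps}\,b\le(1+\eps/2)b$. \qed

\section{Proof of Theorem~\ref{thm:main}} \label{app:main}

Take a $\delta_0$-net of $\mf$ with at most $e^H$ points. If lists are used, round each patch of each net point to $\mathcal{C}_i$. Call the resulting set $\mathcal{N}$. Every point of $\mf$ is within $2\delta_0$ of $\mathcal{N}$, and for $a\in\mathcal{N}$,
\begin{equation}
|\ip{g}{a_i-z_i}|\le[g]_i\,\norm{a_i-z_i}\quad\text{for every vector $g$ on patch $i$}. \label{eq:dual}
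\end{equation}
Fix $a^\ast\in\mathcal{N}$ within $2\delta_0$ of $x^\ast$, and put
\[
w=x-a^\ast,\qquad b=\max\{(1+\eps)\alpha(\norm{x-x^\ast}+2\delta_0),\;\norm\eta,\;\delta\}.
\]
We will show that in a quiet round with $r>b$,
\begin{equation}
\Pr\big(\ip ve\ge\eps\sqrt\gamma\,r/40\big)\ge\eps/20. \label{eq:goal}
\end{equation}
Lemma~\ref{lem:loop} then applies with $p=\eps/20$ and $\beta=\eps^2\gamma/1600$, once $C_1$ and then $C_2$ are chosen large enough. Its conclusion implies (\ref{eq:main}).

\subsection{A local loss}

Let $s_i=[v_i]_i$, let $c_i=\norm{v_i}^2-s_i^2\ge0$, and let $\norm s^2=\sum_is_i^2\le r^2$. For $a\in\mathcal{N}$, write $d=a-z$ and define
\[
\ell_i(a)=\norm{x_i-a_i}^2-c_i=s_i^2-2\ip{v_i}{d_i}+\norm{d_i}^2.
\]
For single pixels, $c_i=0$ and $\ell_i(a)$ is the squared error at pixel $i$. In general, (\ref{eq:dual}) gives $|\ip{v_i}{d_i}|\le s_i\norm{d_i}$, and so
\begin{equation}
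(\norm{d_i}-s_i)^2\le\ell_i(a),\qquad s_i^2-\ip{v_i}{d_i}\le s_i\sqrt{\ell_i(a)}. \label{eq:local}
\end{equation}
The second inequality holds because
\[
s_i^2\ell_i(a)-(s_i^2-\ip{v_i}{d_i})^2=s_i^2\norm{d_i}^2-\ip{v_i}{d_i}^2\ge0.
\]
Set
\[
\lambda_i=\alpha^2\ell_i(a^\ast)+(\alpha^2-1)c_i=\alpha^2\norm{w_i}^2-c_i\ge0.
\]
Since $\alpha^2\norm w^2\le r^2/(1+\eps)^2\le(1-3\eps/4)r^2$ and $\sum_ic_i=r^2-\norm s^2$,
\begin{equation}
\mu:=\sum_i(s_i^2+\lambda_i)\le2\norm s^2-\tfrac34\eps r^2. \label{eq:mu}
\end{equation}

\subsection{The good event}

Except with probability $\eps/100$, we have $r/2\le\norm{Av+\xi^A}\le4r$. Then
\begin{equation}
\frac{\eps r}{600}\sqrt{\gamma/H}\le t\le\frac{\eps r}{70}\sqrt{\gamma/H}. \label{eq:t}
\end{equation}
Condition on such an $A$; the numbers $u_i$ are independent of it. By Lemma~\ref{lem:probe} and the choice of $m$, except with probability $3\eps/100$,
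\begin{equation}
D_i=u_i^{-1/2}\quad\text{and}\quad[\widetilde v_i-v_i]_i\le\gamma t\sqrt{u_i}\quad\text{for all }i. \label{eq:acc}
\end{equation}
Define
\[
p_i=\min\Big\{1,\frac{s_i^2}{(1+\gamma)^2t^2}\Big\},\qquad\kappa=\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\le1+5\gamma.
\]
Sums involving $1/p_i$ run over the patches with $p_i>0$. We need two more events. The first is
\begin{equation}
\sum_i\frac{\one\{u_i\le\kappa p_i\}}{p_i}(s_i^2+\lambda_i)\le\kappa\mu+\tfrac14\eps r^2. \label{eq:markov}
\end{equation}
The left side is nonnegative with mean at most $\kappa\mu$, and the right side is at most $2.5r^2$. By Markov's inequality, (\ref{eq:markov}) holds with probability at least $\eps/10$.

The second event is that every $a\in\mathcal{N}$ with $\norm{x-a}\le3r/\sqrt\gamma$ satisfies
\begin{equation}
\sum_is_i\sqrt{\ell_i(a)}\le\sum_i\frac{\one\{u_i\le p_i\}}{p_i}\,s_i\sqrt{\ell_i(a)}+\tfrac18\eps r^2. \label{eq:uniform}
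\end{equation}
For a fixed $a$, the left side is the mean of the sum on the right. Terms with $p_i=1$ are deterministic. The second moments of the other terms add up to at most
\[
(1+\gamma)^2t^2\sum_i\ell_i(a)\le18t^2r^2/\gamma.
\]
By (\ref{eq:maurer}) and (\ref{eq:t}), the failure probability for this $a$ is at most $e^{-2H}$. So (\ref{eq:uniform}) holds for all such $a$, except with probability $e^{-H}\le\eps/100$.

Altogether, (\ref{eq:t})--(\ref{eq:uniform}) hold with probability at least $(1-\eps/100)(\eps/10-4\eps/100)\ge\eps/20$. We assume them from now on. The rest of the argument is deterministic.

\subsection{The selected patches}

If $u_i\le p_i$, then $s_i\ge(1+\gamma)t\sqrt{u_i}$, and (\ref{eq:acc}) puts $i$ in $S$. If $i\in S$, then $t\sqrt{u_i}\le[\widetilde v_i]_i$, so (\ref{eq:acc}) gives
\[
(1-\gamma)[\widetilde v_i]_i\le s_i\le(1+\gamma)[\widetilde v_i]_i.
\]
It follows that
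\begin{equation}
\{i:u_i\le p_i\}\subset S\subset\{i:u_i\le\kappa p_i\},\qquad\frac{1}{\kappa p_i}\le q_i\le\frac1{p_i}\quad(i\in S). \label{eq:sandwich}
\end{equation}
Moreover, $v_i$ is feasible for the program that defines $\widehat v_i$. Hence, for $i\in S$,
\begin{equation}
\norm{\widehat v_i}\le\norm{v_i},\qquad[\widehat v_i-v_i]_i\le2\gamma t\sqrt{u_i}\le3\gamma s_i. \label{eq:vhat}
\end{equation}
Put
\[
Z=\sum_{i\in S}q_is_i^2,\qquad Y=\sum_{i\in S}q_i\lambda_i,\qquad\Gamma=\sum_{i\in S}q_i(\norm{\widehat v_i}^2-s_i^2).
\]
By (\ref{eq:vhat}), $\Gamma\le\sum_{i\in S}q_ic_i$. By (\ref{eq:mu}), (\ref{eq:markov}), and (\ref{eq:sandwich}),
\begin{equation}
Z+Y\le2\norm s^2-\tfrac12\eps r^2+10\gamma r^2\le3r^2. \label{eq:ZY}
\end{equation}

\subsection{The solver's answer}

For $a\in\mathcal{N}$ and $d=a-z$, define
\[
E(a)=\sum_{i\in S}q_i\ell_i(a),\qquad U(a)=\sum_{i\notin S}\norm{d_i}^2,\qquad F(a)=\norm{z+\widehat v-a}_q^2.
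\]
For $i\in S$,
\[
\norm{\widehat v_i-d_i}^2=\ell_i(a)+(\norm{\widehat v_i}^2-s_i^2)-2\ip{\widehat v_i-v_i}{d_i}.
\]
By (\ref{eq:dual}), (\ref{eq:local}), and (\ref{eq:vhat}), the last term has absolute value at most
\[
6\gamma s_i\big(s_i+\sqrt{\ell_i(a)}\big)\le9\gamma s_i^2+3\gamma\ell_i(a).
\]
Summing over the patches,
\begin{equation}
|F(a)-E(a)-\Gamma-\gamma U(a)|\le9\gamma Z+3\gamma E(a). \label{eq:F}
\end{equation}

Now let $a\in\mathcal{N}$ be within $2\delta_0$ of the solver's answer $x'$. All weights are at most $1/u_0$, so Definition~\ref{def:solver} gives
\[
\sqrt{F(a)}\le\alpha\sqrt{F(a^\ast)}+5\alpha\delta_0/\sqrt{u_0}.
\]
We have $\norm{z-a^\ast}\le2r$ and $\norm{\widehat v}\le r$. Hence $U(a^\ast)\le4r^2$ and $F(a^\ast)\le9r^2/u_0$. Since $\delta_0\le\gamma u_0r$, squaring yields
\[
F(a)\le\alpha^2F(a^\ast)+55\alpha^2\gamma r^2.
\]
Apply (\ref{eq:F}) to both $a$ and $a^\ast$. Note that $\alpha^2E(a^\ast)\le Y$ and $\alpha^2E(a^\ast)+(\alpha^2-1)\Gamma\le Y$. Together with $Z+Y\le3r^2$, these give
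\begin{equation}
(1-3\gamma)E(a)+\gamma U(a)\le Y+C\alpha^2\gamma r^2. \label{eq:key}
\end{equation}
Here and in the rest of this appendix, $C$ does not depend on $c_0$. Recall that $\alpha^2\gamma=c_0\eps$.

\subsection{A descent direction}

For small $c_0$, (\ref{eq:key}) gives $E(a)\le4r^2$ and $U(a)\le4r^2/\gamma$. By (\ref{eq:local}), and because $q_i\ge1$ on $S$,
\[
\norm d^2\le2Z+2E(a)+U(a)\le5r^2/\gamma.
\]
Thus $\norm{x-a}\le3r/\sqrt\gamma$, and (\ref{eq:uniform}) applies to $a$. Using (\ref{eq:local}), (\ref{eq:uniform}), (\ref{eq:sandwich}), (\ref{eq:key}), and (\ref{eq:ZY}) in turn,
\begin{align*}
\norm s^2-\ip vd&\le\sum_is_i\sqrt{\ell_i(a)}\\
&\le\kappa\sum_{i\in S}q_is_i\sqrt{\ell_i(a)}+\tfrac18\eps r^2\\
&\le\tfrac\kappa2\big(Z+E(a)\big)+\tfrac18\eps r^2\\
&\le\tfrac12(Z+Y)+\tfrac18\eps r^2+Cc_0\eps r^2\\
&\le\norm s^2-\tfrac18\eps r^2+Cc_0\eps r^2.
\end{align*}
For small $c_0$ we conclude that $\ip vd\ge\eps r^2/9$. Since $\norm{x'-a}\le2\delta_0\le2\gamma r$, we obtain $\ip{v}{x'-z}\ge\eps r^2/10$ and $\norm{x'-z}\le4r/\sqrt\gamma$. This proves (\ref{eq:goal}). \qed

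\section{Proof of Theorem~\ref{thm:max}} \label{app:max}

Let $\mathcal{N}$ be the $\delta_0$-net, let $w=x-x^\ast$, and let $b=\max\{12\alpha\sqrt H\norm w,\norm\eta,\delta\}$. Consider a quiet round with $r>b$.

For a fixed vector $g$ and $s>0$,
\[
\Pr\Big(\max_i|g_i|/\sqrt{u_i}\le s\Big)=\prod_i\max\{0,1-g_i^2/s^2\}\le e^{-\norm g^2/s^2}.
\]
So, except with probability $e^{-H}$, every $a\in\mathcal{N}$ satisfies
\[
\norm{x-a}\le\sqrt{2H}\,\max_i|x_i-a_i|/\sqrt{u_i}.
\]
A union bound over the pixels gives $\norm{Dw}_\infty\le2\norm w$, except with probability $1/4$. With probability at least $1/2$, both events hold together with the conclusion of Lemma~\ref{lem:probe}.

Let $a\in\mathcal{N}$ be within $\delta_0$ of the solver's answer $x'$. The solver's guarantee implies
\[
\norm{D(x-a)}_\infty\le\alpha\norm{Dw}_\infty+(1+\alpha)\norm{D(\widetilde v-v)}_\infty+2\delta_0/\sqrt{u_0}.
\]
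Since $H\le M\le N$, we have $Hu_0\le1/100$. Therefore, for large $C_4$,
\[
\norm{x-x'}\le\sqrt{2H}\Big(2\alpha\norm w+\frac{C\alpha\Lambda r}{\sqrt m}\Big)+2\gamma\delta\le\frac r2.
\]
The line through $z$ and $x'$ thus passes within $r/2$ of $x$, which means $\ip ve^2\ge3r^2/4$. Apply Lemma~\ref{lem:loop} with $p=1/2$, $\beta=3/4$, and $\eps=1$. \qed

\section{Proofs of the Corollaries} \label{app:cors}

\subsection{Corollary~\ref{cor:smooth}}

We use two facts from~\cite{NSW}; see also~\cite{EW}. First, a ball of radius $s\le\tau/4$ centered on $\mf$ meets $\mf$ in volume at least $(s/2)^K$ times that of the unit ball of $\real^K$. Second, two points of $\mf$ at distance $s\le\tau/2$ have geodesic distance at most $\tau-\tau\sqrt{1-2s/\tau}\le2s$.

The unit ball of $\real^K$ has volume at least $(2/\sqrt K)^K$. By the first fact, a maximal $\delta_0$-separated subset of $\mf$ has at most $V(2\sqrt K/\delta_0)^K$ points. The second fact and (\ref{eq:proper}) give the geodesic bound. \qed

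\subsection{Corollary~\ref{cor:edge}}

Let $\Delta=|h-h'|$. The entries of $\chi(h)-\chi(h')$ have absolute value at most $1$, their absolute values add up to $\Delta$, and at most $\Delta+2$ of them are nonzero. With the convex function $\varphi(s)=s^2/(|s|+2)$, it follows that
\begin{equation}
\varphi(\Delta)\le\norm{\chi(h)-\chi(h')}^2\le\min\{\Delta,\Delta^2\}\le3\varphi(\Delta). \label{eq:huber}
\end{equation}

We construct a solver. Given $\bar z$ and $q$, find for each column the point $z'_i=\chi(h'_i)$ of the polygonal curve $\chi$ that is nearest to $\bar z_i$. Then minimize the convex function $\sum_iq_i\varphi(h_i(\theta)-h'_i)$ over the polytope, and return $x'=x_\theta$.

For every $a\in\mf$ we have $\norm{\bar z-z'}_q\le\norm{\bar z-a}_q$. By (\ref{eq:huber}),
\[
\norm{z'-x'}_q\le\sqrt3\,\norm{z'-a}_q\le2\sqrt3\,\norm{\bar z-a}_q.
\]
So this is a solver with $\alpha=1+2\sqrt3$. It suffices to solve the convex program to additive accuracy $\delta_0^2\max_iq_i/3$, which takes polynomial time.

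The height vectors lie in a ball of radius $n^{3/2}$ in a subspace of dimension at most $K$, and $\chi$ is $1$-Lipschitz. Hence $\mf$ has a $\delta_0$-net of at most $(3n^{3/2}/\delta_0)^K$ points. For the lists, sample $\chi$ at spacing $\delta_0/n$. Apply Theorem~\ref{thm:main} with $R=n$ and $\eps=1/20$, noting that $1.1(1+2\sqrt3)<5$. The bound on the heights follows from (\ref{eq:proper}) and (\ref{eq:huber}). \qed

\subsection{Corollary~\ref{cor:mono}}

We construct a max-norm solver by treating signs and logarithms separately, as is done in exact rank-one tensor completion~\cite{GL}. Given $\bar z$, $q$, and a trial level $\lambda>0$, put $t_i=\lambda/\sqrt{q_i}$. Call pixel $i$ {\em active} if $|\bar z_i|>2t_i$, and let $W$ be the union of the $J_i$ over the active pixels. Reject $\lambda$ if $|W|>K$. Otherwise set $\theta_j=0$ outside $W$, and seek $0<|\theta_j|\le1$ on $W$ such that:
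\begin{itemize}
\item for active $i$, the product $x_\theta(i)$ has the sign of $\bar z_i$ and has magnitude in $[\,|\bar z_i|-t_i,\;|\bar z_i|+t_i\,]$;
\item for inactive $i$ with $J_i\subset W$, we have $|x_\theta(i)|\le3t_i$.
\end{itemize}
The sign conditions form a linear system modulo $2$. The magnitude conditions form a linear program in the variables $\log|\theta_j|$.

Any solution satisfies $|x_\theta(i)-\bar z_i|\le5t_i$ for all $i$. Conversely, suppose some parameter achieves error at most $t_i$ at every pixel. Its support contains $W$, and its restriction to $W$ is a solution.

Start at $\lambda=\delta_0\max_i\sqrt{q_i}/6$ and double $\lambda$ until a solution is found. Allowing $6t_i$ in place of $5t_i$ for rounding, we obtain a polynomial-time max-norm solver with $\alpha=12$. Gridding the $K$ nonzero parameters gives a net of logarithmic size $O(K\log(2N/\delta_0))$. Apply Theorem~\ref{thm:max} with $R=\sqrt N$. \qed

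\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sharp}} \label{app:lower}

\subsection{A solver that hides one point}

The {\em default answer} to a query $(\bar z,q)$ is a weighted nearest neighbor in $\Sigma_K$, chosen by a fixed rule. Our solver gives the default answer whenever that is within a factor $\alpha$ of optimal for $\mf$. Otherwise it returns $x^\circ$, which is then optimal, and we call the query {\em revealing}.

Consider the run of the decoder in which every answer is the default. Its queries and its output $\widehat x_0$ depend only on $\Phi$, $y$, and the decoder's random bits. We condition on those bits. If none of these queries is revealing, the true run is identical and $\widehat x=\widehat x_0$.

We will draw $x^\circ$ and $x$ at random, independently of $\Phi$. We will show that with probability above $1/2$ we have $\norm{x^\circ}\le2$, no query is revealing, and $\widehat x_0$ has the stated error. Averaging then yields a fixed instance.

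Fix a query. Let $b_i=q_i\bar z_i^2$, let $S$ index the $K$ largest $b_i$, and let $b_\ast=\min_{i\in S}b_i$. If $\norm{x^\circ}\le2$, then the restriction of $x^\circ$ to $S$ belongs to $\Sigma_K$. A revealing query must therefore satisfy
\[
\alpha^2\sum_iq_i(\bar z_i-x_i^\circ)^2<\sum_{i\in S}q_i(\bar z_i-x_i^\circ)^2+\sum_{i\notin S}b_i.
\]
This forces $b_\ast>0$. Let $\pi$ be the probability vector proportional to $\min(b_i,b_\ast)$. It depends only on the query, and $\pi_i\le1/K$. Setting $X_i=(1-x_i^\circ/\bar z_i)^2$ on the support of $\pi$, we obtain
\begin{equation}
(\alpha^2-1)\sum_{i\in S}\pi_iX_i+\alpha^2\sum_{i\notin S}\pi_iX_i<\sum_{i\notin S}\pi_i. \label{eq:reveal}
\end{equation}
When $\alpha=2$, this gives $\sum_i\pi_iX_i<1/3$. Since $X_i\ge1$ whenever $\bar z_ix_i^\circ\le0$, it follows that
\begin{equation}
\sum_i\pi_i\one\{\bar z_ix_i^\circ>0\}>2/3. \label{eq:signs}
\end{equation}
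For an exact max-norm solver, the same comparison gives $\max_iq_i(\bar z_i-x_i^\circ)^2<b_\ast$. Then (\ref{eq:signs}) holds with $\pi$ uniform on $S$.

\subsection{Theorem~\ref{thm:lower}, parts (a) and (b)}

In part (a), put $n=N$. Choose a uniformly random set $W$ of $n$ pixels. Let $x=x^\circ$ equal $g/\sqrt n$ on $W$, with $g$ standard Gaussian, and vanish elsewhere. Then $\norm{x^\circ}\le2$ except with probability $O(1/n)$.

Given $(\Phi,W,y)$, the vector $g$ is Gaussian with some mean $\mu$ and covariance $\Sigma\preceq I$. Put $l_i=1-\Sigma_{ii}$. Given only $(\Phi,W)$, the number $\mu_i$ is centered Gaussian with variance $l_i$. Call $i\in W$ {\em exposed} if $l_i>1/(400\log N)$. Except with probability $2/N$, every unexposed $i$ has $|\mu_i|\le0.1$.

In part (a), $l_i$ is the squared length of the projection of a coordinate vector onto a uniformly random $M$-dimensional subspace. Except with probability $1/N$, all these are at most $C(M+\log N)/N$; see~\cite{Vershynin}. For small $c$, no pixel is then exposed.

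In part (b), let $\phi_i$ be column $i$ of $\Phi$. Then
\[
\Sigma_{ii}\ge\frac1{(\Sigma^{-1})_{ii}}=\frac1{1+\norm{\phi_i}^2/(n\sigma^2)},
\]
so $l_i\le\norm{\phi_i}^2/(n\sigma^2)$. The expected number of exposed pixels is thus at most $(n/N)(cKN/n)=cK$. Except with probability $100c$, at most $K/100$ pixels are exposed.

Condition on $(\Phi,W,y)$ with these properties. The queries of the default run are now fixed. Let $\vartheta(s)=\min\{1,\max\{0,1+10s\}\}$. The left side of (\ref{eq:signs}) is at most
\[
f(g)=\sum_{i\in W}\pi_i\,\vartheta(\mathrm{sign}(\bar z_i)\,g_i).
\]
For unexposed $i$ we have $\E\vartheta(\pm g_i)\le\Pr(\pm g_i>-0.1)\le0.59$. Hence $\E f\le0.6$. The function $f$ is $10/\sqrt K$-Lipschitz and $\Sigma\preceq I$, so Gaussian concentration gives
\[
\Pr(f>2/3)\le e^{-K/45000}.
\]
A union bound covers all $e^{cK}$ queries.

Finally, $\mathrm{tr}\,\Sigma\ge0.98n$. By Anderson's inequality~\cite{Anderson}, a ball of given radius has the largest Gaussian measure when centered at the mean. With Chebyshev's inequality, this gives
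\[
\Pr(\norm{x-\widehat x_0}\le1/2)\le\Pr(\norm{g-\mu}^2\le n/4)\le4/n.
\]
For small $c$, the exceptional probabilities add up to less than $1/2$. \qed

\subsection{Theorem~\ref{thm:lower}, part (c)}

Use the same distribution with $n=N$. The conditional mean of $x^\circ$ has expected squared norm at most $M/N\le c$. So its norm is at most $1/4$, except with probability $16c$. Also $1/2\le\norm{x^\circ}\le2$, except with probability $O(1/N)$.

Since $0\in\Sigma_K$, a revealing query with equal weights has $2\norm{\bar z-x^\circ}<\norm{\bar z}$. The angle between $\bar z$ and $x^\circ$ is then below $30^\circ$, so $\ip{x^\circ}{\bar z}/\norm{\bar z}>\sqrt3/4$. Given $(\Phi,y)$, this quantity is Gaussian with mean at most $1/4$ and variance at most $1/N$. It exceeds $\sqrt3/4$ with probability at most $e^{-N/100}$. Since $\mathrm{tr}\,\Sigma\ge N-M$, the proof concludes as before. \qed

\subsection{Theorem~\ref{thm:sharp}}

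Fix $\alpha_1\in(\alpha',\alpha)$ and put $\beta=1-\alpha_1^{-2}$. Let $x$ have i.i.d.\ centered Gaussian entries of variance $1/N$. With independent standard Gaussians $g_i$, set
\[
x_i^\circ=x_i\big(\beta+\sqrt{\beta(1-\beta)}\,g_i\big).
\]
The quantities $\norm{x-x^\circ}^2$ and $\norm{x^\circ}^2$ have means $\alpha_1^{-2}$ and $\beta$, and both have variance $O(1/N)$.

Condition on $(\Phi,x)$, which fixes the queries of the default run. For each query,
\[
\E(\bar z_i-x_i^\circ)^2=(1-\beta)\bar z_i^2+\beta(\bar z_i-x_i)^2\ge\alpha_1^{-2}\bar z_i^2.
\]
Thus $X_i\ge\alpha_1^{-2}X'_i$, where $X'_i=X_i/\E X_i$. The $X'_i$ are independent squares of Gaussian variables, with mean $1$ and second moment at most $3$.

Replace $X_i$ by $\alpha_1^{-2}X'_i$ on the left side of (\ref{eq:reveal}). The mean of the resulting sum exceeds the right side by at least $(\alpha^2-\alpha_1^2)/\alpha_1^2$. The second moments of its terms add up to at most $3(\alpha/\alpha_1)^4/K$. By (\ref{eq:maurer}), inequality (\ref{eq:reveal}) has probability at most
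\[
\exp\big(-K(1-\alpha_1^2/\alpha^2)^2/6\big).
\]
For small $c'$, a union bound covers all the queries.

Given $(\Phi,y)$, the component of $x$ in the kernel of $\Phi$ is still isotropic Gaussian. By the inequalities of Anderson and Chebyshev,
\[
\norm{x-\widehat x_0}^2\ge1-c'-CN^{-1/2}
\]
with probability at least $0.9$. With probability at least $0.9$ we also have $\norm{x^\circ}\le2$ and
\[
\norm{x-x^\ast}^2\le\norm{x-x^\circ}^2\le\alpha_1^{-2}+CN^{-1/2}.
\]
Since $\alpha'<\alpha_1$ and $N\ge1/c'$, the theorem follows for small $c'$. \qed

\end{document}
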